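# Implicit Regularization in Deep Matrix Factorization Attains the Degrees-of-Freedom Limit for Decaying Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** In experiments, deep matrix factorization (DMF) reconstructs low-rank matrices from fewer measurements than nuclear norm minimization (NNM). Existing guarantees for Gaussian measurements do not explain this, because they apply where NNM succeeds as well. We prove that implicit regularization reaches the information-theoretic limit when the singular values decay. Suppose that an $n_1\times n_2$ matrix has rank $R$ and that its singular values halve every $s$ indices. Then $R(n_1+n_2-R)+O((n_1+n_2)s\log 2R)$ Gaussian measurements suffice for gradient descent on an unregularized factorization of any depth $L\ge2$ and any width at least $R$. The first term is the number of degrees of freedom, and it dominates when $s=o(R/\log R)$. For large square matrices, NNM needs three times as many measurements. The algorithm uses small Gaussian outer layers, identity inner layers, a constant learning rate and a vanishing relative perturbation. For fixed rank, depth, scale and accuracy, it takes a polylogarithmic number of iterations. The result also covers noisy data and matrices of full rank.

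## I. Introduction

Neural networks with more parameters than data often generalize without an explicit penalty. A standard model for this implicit regularization is deep matrix factorization, where gradient descent fits a product $W_L\cdots W_1$ to linear measurements of an unknown matrix $W^*$. Gunasekar et al. [2] conjectured that small initialization selects the solution of least nuclear norm. Later experiments found that DMF does better than NNM when data are scarce [1], [3]; see also [4]. Specially constructed examples show that the two methods can differ [5], [6].

The usual explanation is that the rank grows in stages. Li, Luo and Lyu [6] call this greedy low-rank learning, and Jacot et al. [7] call it saddle-to-saddle dynamics. Cao et al. [1] study it by landscape analysis under a non-infinitesimal learning rate. They propose that a rank-$R$ matrix is reconstructed in $R$ stages of saddle point escaping (SPE). Their theory concerns the fully observed loss. It leaves open the question raised by their experiments: how many measurements does this mechanism need?

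There are two benchmarks. Write $n=n_1+n_2$. A rank-$R$ matrix has $N_R=R(n-R)$ degrees of freedom, and no method works with fewer measurements. For large square matrices of small rank, NNM needs about $3N_R$ Gaussian measurements [8], [9].

Trajectory analyses of overparameterized two-layer factorization prove recovery from order $nR^2$ measurements, times a power of the condition number [10]–[13]. With spectral initialization and known rank, the dependence on $R$ becomes linear [14]. Landscape analyses give $CnR$ measurements through the restricted isometry property [15]. None of these guarantees goes below the NNM threshold. Romanov and Gavish [16] gave strong evidence that a purpose-built message passing algorithm works near $N_R$. For unregularized gradient flow on quadratic networks, Martin, Biroli and Bach [17] conjecture a recovery threshold using methods of statistical physics.

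In this work, we prove that perturbed gradient descent on DMF succeeds with $(1+o(1))N_R$ measurements when the spectrum decays. To our knowledge, this is the first proof that implicit regularization attains the degrees-of-freedom limit, or passes the NNM threshold, for i.i.d. Gaussian measurements. Two mechanisms are responsible.

1. A component that was learned many stages ago behaves linearly, so it uses up only its own degrees of freedom. Restricted isometry is needed just for the components near the current scale.
2. On a plateau, the next hidden direction grows at least twice as fast as the average over a block of later ones. Hence the effective rank cannot run far ahead of the loss.

Several ingredients come from earlier work. The first mechanism resembles successive decoding with decaying power allocation [18]. The coupling argument for escaping saddles is due to Jin et al. [19], and very small perturbations were used to study implicit regularization in [20]. The comparison of a critical point with a truncated singular value decomposition follows [21]. The use of approximate balancedness follows [22].

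Section II introduces the model. Section III states the recovery theorems and the lemmas behind them. Section IV compares DMF with NNM and with the information-theoretic limit, and Section V concludes. All proofs are in the Appendix.

## II. Preliminaries and Model

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The $i$-th largest singular value of $X$ is $\sigma_i(X)$, taken to be zero beyond the size of $X$. We put $\|X\|_{(H)}=\sum_{i\le H}\sigma_i(X)$.

The target $W^*\in\mathbb R^{n_1\times n_2}$ is fixed. Its singular values are $\sigma_i$, and its rank-$k$ truncation is $W_k^*$. We set $n=n_1+n_2$ and $N_k=k(n-k)$. The data are
$$y=\mathcal A W^*+z\in\mathbb R^m,\qquad (\mathcal AW)_i=\langle A_i,W\rangle,$$
where the $A_i$ have independent $\mathcal N(0,1/m)$ entries and $z$ is arbitrary noise. Let
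$$r(W)=\|\mathcal AW-y\|,\qquad \ell(W)=\tfrac12r(W)^2 .$$

**Assumption 1.** The integers $1\le s\le R$ and the numbers $\delta,\bar\sigma>0$ satisfy
$$\sigma_{i+s}\le\sigma_i/2\ \text{ for all } i,\qquad \|z\|\le\delta\le\sigma_R,\qquad \sigma_1\le\bar\sigma .$$

The rank of $W^*$ may exceed $R$. Every matrix of rank $R$ satisfies the first condition with $s=R$. Define
$$\tau_k=\big(\|W^*-W_k^*\|_F^2+\delta^2\big)^{1/2},\qquad \lambda=\frac m{m-N_R}.$$
If $W^*$ has rank $R$, then $\tau_R=\delta$. If also $z=0$, this number can be taken arbitrarily small.

The DMF model has depth $L\ge2$ and width $d\ge R$. Its parameters are $\theta=(W_1,\dots,W_L)$, with $W_1\in\mathbb R^{d\times n_2}$, $W_L\in\mathbb R^{n_1\times d}$ and inner layers of size $d\times d$. We put
$$W(\theta)=W_L\cdots W_1,\qquad \phi(\theta)=\ell(W(\theta)).$$
Let $Y(\theta)$ be the matrix with $d$ columns obtained by stacking
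$$W_L,\qquad W_1^\top,\qquad W_l-I\ \text{ and }\ W_l^\top-I\quad(1<l<L).$$
Its singular values measure how many hidden directions are in use.

**Algorithm 1** (gradient descent with relative perturbations).

*Input:* learning rate $\eta$, scale parameter $u$, tolerance $\tau$.

1. Set $\nu=e^{-u}$ and $\beta=e^{-u^7}$. Draw the entries of $W_1$ and $W_L$ independently from $\mathcal N(0,\beta^2)$. Set the inner layers to $I$.
2. For $t=0,1,\dots$, return $W(\theta_t)$ if $r(W(\theta_t))\le\tau$. Otherwise form $\theta_t-\eta\nabla\phi(\theta_t)$, and add $\nu\,\Xi_tY(\theta_t)$ to the stack of $W_L$ and $W_1^\top$ to obtain $\theta_{t+1}$. The $\Xi_t$ are independent standard Gaussian matrices with $n$ rows.

All layers are trained, and all hidden directions are treated alike. There is no penalty, truncation or rank schedule. For $L=2$, the perturbation is simply $\nu\Xi_t$ applied to the stacked weights. By rescaling, our results also apply when the inner layers start at $\alpha I$ for any fixed $\alpha>0$.

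## III. Dynamical Analysis and Implicit Regularization

### A. Gradient Dynamics in Deep Matrix Factorization

Throughout this section, Assumption 1 holds and
$$m\ \ge\ N_R+C_\star\,n\,s\log(2R),\tag{1}$$
where $C_\star$ is a large absolute constant. In particular, $\lambda\le2R$. All statements hold on one event for $\mathcal A$, which has probability at least $1-e^{-n}$ and does not depend on $z$ or $\delta$.

**Theorem 1.** There is $\eta_0=\eta_0(R,L,\bar\sigma,\delta)>0$, and for each $0<\eta\le\eta_0$ a constant $K=K(R,L,\bar\sigma,\delta,\eta)$, with the following property. Run Algorithm 1 with $u\ge K\log(n+d)$ and $\tau=2000\,\tau_R$. With probability at least $1-e^{-u/4}$, it stops within $Ku^7$ iterations and its output satisfies
$$\|W-W^*\|_F\le C\lambda^{3/2}\tau_R ,$$
where $C$ is an absolute constant.

Condition (1) does not involve the depth, the width or the accuracy. Since $N_R\ge nR/2$, it holds for $m\ge(1+\epsilon)N_R$ whenever
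$$s\le\frac{\epsilon R}{2C_\star\log(2R)}.\tag{2}$$
For example, (2) holds for large $R$ if the singular values are geometrically spaced with condition number $R^{C/\epsilon}$. If they decay by a fixed ratio, then $N_R+O(n\log 2R)$ measurements suffice.

The same sample size governs the idealized stagewise dynamics considered in [1], [6], [7].

**Definition 1.** A *greedy path* is a continuous curve $W(t)$, $0\le t\le R$, with $W(0)=0$ and $\ell(W(t))$ nonincreasing, such that for $k=1,\dots,R$:

- $W(t)$ has rank at most $k$ on $[k-1,k]$;
- $W(k)=UV^\top$, where $U$ and $V$ have $k$ columns, and $\ell(UV^\top)$ has zero gradient and positive semidefinite Hessian at $(U,V)$.

**Theorem 2.** Every greedy path satisfies $\|W(k)-W^*\|_F\le C\lambda^{3/2}\tau_k$ for $k\le R$. If $W^*$ has rank $R$ and $z=0$, then $W(R)=W^*$.

Thus $R$ stages give exact recovery, whichever second-order critical points are visited on the way.

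### B. Landscape Analysis and Convergence Analysis

We do not claim that the whole landscape is benign under (1). We study a chain of regions that the dynamics cannot leave. Put $C_0=1000$ and
$$h=s\lceil\log_2(C_3R^5)\rceil,\qquad H=10^4h,\qquad \rho_k=8C_0C_2\lambda^{3/2}\tau_{k-1},$$
with absolute constants $C_2,C_3\ge2$ chosen in the Appendix. For $1\le k\le R$, let
$$\mathcal S_k=\{W:\ \operatorname{rank}W\le k+H,\ \|W-W^*\|_F\le\rho_k\}.$$

**Lemma 1.** Every $W\in\mathcal S_k$ satisfies $\|W-W^*\|_F\le C_2\lambda^{3/2}(r(W)+\tau_k)$. In particular:

(i) if $r(W)\le3C_0\tau_{k-1}$, then $\|W-W^*\|_F\le\rho_k/2$;

(ii) if $r(W)\le3C_0\tau_k$, then $\|W-W^*\|_F\le\rho_{k+1}/2$.

Part (i) confines a descending path of bounded rank, and part (ii) passes it to the next region.

The next two lemmas describe the plateaus. We write $G=\nabla\ell(W)$ and call $W$ *$\zeta$-stationary* if $\|GW^\top\|_F+\|W^\top G\|_F\le\zeta$.

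**Lemma 2.** There are $\zeta,g>0$, depending only on $(R,\bar\sigma,\delta)$, such that every $\zeta$-stationary $W\in\mathcal S_k$ with $r(W)\ge C_0\tau_k$ satisfies
$$\|G\|\ge g,\qquad \|G\|_{(H)}\le H\|G\|/25 .$$

**Lemma 3.** For each $b>0$ there are $\zeta,\gamma>0$, depending only on $(R,\bar\sigma,\delta,b)$, with the following property. Let $U,V$ have $p$ columns, $k\le p\le k+H$, and Frobenius norms at most $b$. Suppose that $W=UV^\top\in\mathcal S_k$ is $\zeta$-stationary and $r(W)\ge C_0\tau_k$. Then some direction $(\dot U,\dot V)$ of unit norm satisfies
$$\|\mathcal A(\dot UV^\top+U\dot V^\top)\|^2+2\langle G,\dot U\dot V^\top\rangle\le-\gamma .\tag{3}$$

Lemmas 1 and 3 give Theorem 2. For Theorem 1, we must also show that the unconstrained network keeps its effective rank at most $k+H$.

**Definition 2.** For a fixed bound $b$, a point $\theta$ is *$k$-regular* if all singular values of its inner layers are at least $3/4$ and
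$$\|Y\|_F\le b,\qquad \sigma_{k+H}(Y)\le\nu,\qquad \|W-W^*\|_F\le\tfrac34\rho_k,\qquad r(W)>2C_0\tau_k .$$

In Lemmas 4 and 5, the iteration starts at a $k$-regular point, and the stopping rule is ignored. We say that it *exits* when it leaves the ball of radius $u^{-2}$ around that point. Let $p$ be the number of singular values of $Y$ that are at least $1/u$ at the start. The constants are chosen in this order: $\eta$ is small given $(R,L,\bar\sigma,\delta,b)$, and then $K_1,K_2,K_3,K$ are successively large.

**Lemma 4.** Suppose that $p\ge k$ or $\sigma_{p+1}(Y)\ge\nu^{K_2}$. Then, with probability at least $1-\nu^{1/3}$, the iteration exits within $K_3u$ steps.

**Lemma 5.** Suppose that $p<k$ and $0<\sigma_{p+1}(Y)<\nu^{K_2}$. Put $t_*=\lceil K_1u\rceil$ and $\pi=\eta t_*\|G\|$. With probability at least $1-\nu^{1/3}$, either the iteration exits within $t_*$ steps, or both of the following hold after $t_*$ steps:

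- $\sigma_{p+1}(Y)$ has been multiplied by at least $e^{\pi/4}$;
- $\prod_{i=k+1}^{k+H}\sigma_i(Y)$ is at most $e^{\pi H/8}$ times its starting value.

Every exit lowers the loss, so there are few exits. Between them, Lemma 5 makes a needed direction grow before the later block can catch up. This yields Theorem 1.

## IV. Comparison of Reconstruction Errors

The next theorem gives quantitative forms of the two benchmarks. Part (a) refines the usual parameter count. The threshold in part (b) is known [8], [9]; we add an error bound that holds for every tuning parameter.

**Theorem 3.** Let $z=0$ and $\sigma_k>0$.

(a) Let $\mathcal A$ be any linear map with $m<N_k$. There are matrices $W^\pm$ with $0.7\sigma_i\le\sigma_i(W^\pm)\le1.4\sigma_i$ for all $i$, such that
$$\mathcal AW^+=\mathcal AW^-,\qquad \|W^+-W^-\|_F\ge\sigma_k/5 .$$

(b) Fix $k$ and $0<\epsilon\le1/2$. Let $n_1=n_2\to\infty$, and let $\mathcal A$ be Gaussian with $m\le(3-\epsilon)N_k$. With probability tending to one, the following holds for all $\vartheta$. If $\widehat W$ minimizes $\|W\|_*$ subject to $r(W)\le\vartheta$ with $\vartheta\ge0$, or minimizes $\ell(W)+\vartheta\|W\|_*$ with $\vartheta>0$, then for every $i\le n_1$,
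$$\sqrt i\,\|\widehat W-W^*\|_F\ \ge\ \frac{\epsilon^2\sigma_k}{1600}-\sum_{l>i}\sigma_l .$$

*Exactly low-rank targets.* Fix a rank $R$ and a spectrum satisfying (2), and consider large square matrices. In the whole range
$$(1+\epsilon)N_R\le m\le(3-\epsilon)N_R,$$
DMF reaches any prescribed accuracy. The error of NNM stays bounded away from zero, by part (b) with $i=k=R$. Below $N_R$, part (a) rules out every method.

*Geometric spectra.* Let $\sigma_i=2^{-i}$ for all $i\le n_1=n_2$. Let $m=Jn$ for a large fixed integer $J$, and let $n\to\infty$. Apply Theorem 1 with $s=1$, $R=J-\lceil C_\star\log 2J\rceil$ and $\delta=\sigma_R$. Apply Theorem 3(b) with $k=\lfloor J/3\rfloor+1$, $\epsilon=1/(2k)$ and $i=J$. This gives
$$\text{DMF error}\le J^{O(1)}2^{-J},\qquad \text{NNM error}\ge J^{-O(1)}2^{-J/3}.$$
So the DMF error is at most the cube of the NNM error, up to powers of $J$. By Theorem 3(a) with $k=J+1$, no method improves the exponent $J$ uniformly over comparable spectra.

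## V. Conclusion

For decaying spectra, the implicit regularization of perturbed gradient descent recovers a matrix from essentially as many Gaussian measurements as it has degrees of freedom. This is a third of what NNM needs for square matrices. The saving comes from stagewise learning: old components cost only their dimension, and few components are being learned at any time.

The result has limits. We have not optimized the constants or tracked how $\eta_0$ and $K$ depend on the rank and the accuracy. For a flat spectrum, (1) gives only $O(nR\log 2R)$ measurements. The proof uses the perturbation and the identity initialization of the inner layers. It does not cover entrywise sampling or RMSProp, which are the setting of the experiments in [1].

## Appendix

### Gaussian estimates and coordinates

Until the end of the proof of Theorem 2, $C$ and $c$ denote positive absolute constants that do not depend on $C_3$ or $C_\star$. The constant $C_\star$ is chosen last, so that $m-N_R\ge CnH$.

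Fix $1\le k\le R$ and put $j=\max(k-h,0)$. Work in the singular bases of $W^*$, and split rows and columns after index $j$. Let $T$ be the space of matrices whose lower right block vanishes, so $\dim T=N_j$. Let $\Pi$ be the orthogonal projection onto $\mathcal A(T)^\perp$, and put $\mu^2=1-N_j/m\in[1/\lambda,1]$.

With probability at least $1-e^{-n}$, the following bounds hold for all $k$, with an absolute constant $C_1$:
$$\|\mathcal AX\|\le C_1\|X\|_F\ \text{ if }\operatorname{rank}X\le2R+2H,\qquad \|\mathcal AX\|\le C_1\|X\|_*\ \text{ for all }X,\tag{4}$$
$$\|\mathcal A\xi\|\ge c\|\xi\|_F/\lambda\quad\text{for }\xi\in T,\tag{5}$$
$$0.99\mu\|X\|_F\le\|\Pi\mathcal AX\|\le1.01\mu\|X\|_F\quad\text{for }X\in T^\perp,\ \operatorname{rank}X\le2H,\tag{6}$$
$$\|y-\mathcal AW_k^*\|\le3\tau_k\quad(\text{also for }k=0).\tag{7}$$

To justify them, recall that a normalized Gaussian map with $q\ge Cnp$ rows preserves the Frobenius norms of all matrices of rank at most $p$ within $1\%$, with probability at least $1-2e^{-cq}$ [23]. The projection $\Pi$ depends only on $\mathcal A|_T$, which is independent of $\mathcal A|_{T^\perp}$. This gives (6) with $q=m-N_j$. It also gives (4), by splitting $X$ into a bounded number of pieces of rank at most $m/(Cn)$, or into pieces of rank one.

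A standard Gaussian $m\times N$ matrix has least singular value below $t(\sqrt m-\sqrt{N-1})$ with probability at most $(Ct)^{m-N+1}+e^{-cm}$ [24]. This gives (5). A chi-square bound gives $\|\mathcal A(W^*-W_k^*)\|\le2\|W^*-W_k^*\|_F$, and hence (7). Each failure probability is at most $Ce^{-c(m-N_R)}$, so a union bound over $k$ applies.

Assumption 1 gives $\tau_{k-1}^2\le\frac43s\sigma_k^2+\delta^2\le3R\sigma_k^2$. If $j>0$, it also gives $\sigma_j\ge C_3R^5\sigma_k$. Since $\lambda\le2R$, a large $C_3$ ensures
$$\varepsilon:=\rho_k/\sigma_j\le c_0\lambda^{-3},\tag{8}$$
where $c_0$ is as small an absolute constant as we wish. If $j=0$, then $T=\{0\}$; we put $\varepsilon=0$ and omit all terms involving $T$.

For $W=\begin{pmatrix}M&B\\D&F\end{pmatrix}\in\mathcal S_k$, we have $\|M^{-1}\|\le2/\sigma_j$. Let $\xi$ be the projection of $W-W^*$ onto $T$. Let $Q(\xi),Z\in T^\perp$ have lower right blocks $DM^{-1}B$ and $F-DM^{-1}B$, respectively. Then
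$$W=W_j^*+\xi+Q(\xi)+Z,\qquad \operatorname{rank}Z=\operatorname{rank}W-j .$$
Differentiating $DM^{-1}B$ gives, for $\chi\in T$,
$$\|Q(\xi)\|_*\le C\varepsilon\|\xi\|_F,\qquad \|Q'(\xi)\chi\|_*\le C\varepsilon\|\chi\|_F,\qquad \|Q''(\xi)[\chi,\chi]\|_*\le C\|\chi\|_F^2/\sigma_j .\tag{9}$$
Put $Z_0=W_k^*-W_j^*$ and $\Delta=Z-Z_0$. Then $\operatorname{rank}Z_0\le h$ and $\operatorname{rank}\Delta\le2H$. The residual is
$$e:=\mathcal AW-y=\mathcal A(\xi+Q(\xi)+\Delta)-w,\qquad \|w\|\le3\tau_k .\tag{10}$$
We write $r=\|e\|$. By (4) and (7), $r\le C\rho_k$ and $\|G\|\le C_1r$.

### Proof of Lemma 1

Apply $\Pi$ to (10). By (4), (6) and (9),
$$0.99\mu\|\Delta\|_F\le r+3\tau_k+C\varepsilon\|\xi\|_F .$$
Using (5) in (10) then gives
$$c\|\xi\|_F/\lambda\le r+3\tau_k+C\varepsilon\|\xi\|_F+C_1\|\Delta\|_F\le C\sqrt\lambda\,(r+\tau_k+\varepsilon\|\xi\|_F).$$
By (8), the last term can be absorbed, so $\|\xi\|_F\le C\lambda^{3/2}(r+\tau_k)$. Finally,
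$$\|W-W^*\|_F\le\|\xi\|_F+\|Q(\xi)\|_F+\|\Delta\|_F+\tau_k\le C\lambda^{3/2}(r+\tau_k).$$
This constant does not depend on the one in $\rho_k$, and we take it as $C_2$. Parts (i) and (ii) follow from the definition of $\rho_k$. ∎

### Proof of Lemma 2

Here the constants in $O(\cdot)$ depend only on $(R,\bar\sigma,\delta)$. Note that $r\ge C_0\delta$ and $\sigma_j\ge\delta$.

Let $\mathcal J=\mathcal A\circ(I+Q'(\xi)):T\to\mathbb R^m$, and let $\Pi'$ project onto the orthogonal complement of its range. By (4), (5) and (9), the least singular value of $\mathcal J$ is at least $c/\lambda$, and $\|\Pi'-\Pi\|\le C\lambda\varepsilon$. Hence, for $X$ as in (6) and $\chi\in T$,
$$0.98\mu\|X\|_F\le\|\Pi'\mathcal AX\|\le1.02\mu\|X\|_F,\qquad \|\Pi'\mathcal A\chi\|\le C\varepsilon\|\chi\|_F .\tag{11}$$
The second bound uses $\Pi'\mathcal J=0$.

We have
$$W-Z=\begin{pmatrix}M\\D\end{pmatrix}M^{-1}\begin{pmatrix}M&B\end{pmatrix}=W\begin{pmatrix}M^{-1}&0\\0&0\end{pmatrix}W .$$
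Differentiating the middle expression shows that $\chi+Q'(\xi)\chi=X_1W+WX_2$, with $\|X_i\|_F\le C\|\chi\|_F/\sigma_j$. Stationarity therefore gives $\|\mathcal J^*e\|_F=O(\zeta)$. The last expression shows that $Z$ is a bounded multiple of $W$ on either side. Thus
$$\|e-\Pi'e\|=O(\zeta),\qquad \|GZ^\top\|_F+\|Z^\top G\|_F=O(\zeta).\tag{12}$$

By (10)–(12), Lemma 1 and $r\ge1000\tau_k$, a small $\zeta$ gives
$$\|e-\Pi'\mathcal A\Delta\|\le3\tau_k+C\varepsilon\|\xi\|_F+O(\zeta)\le r/100 .$$
Consequently,
$$\|\Delta\|_F\le1.04\,r/\mu,\qquad \langle G,\Delta\rangle=\langle e,\Pi'\mathcal A\Delta\rangle+O(\zeta)\ge0.98\,r^2.\tag{13}$$

*Upper bound.* Let $X$ have rank at most $H$ and $\|X\|_F=1$. Its projection onto $T^\perp$ also has rank at most $H$. By (11) and (12),
$$\langle G,X\rangle\le(1.02\mu+C\varepsilon)r+O(\zeta)\le2\mu r .$$
Hence $\|G\|_{(H)}\le2\sqrt H\mu r$.

*Lower bound.* Let $P$ project onto the left singular vectors of $Z$ whose singular values exceed $\sqrt\zeta$. Both $\|PG\|_F$ and $\|(I-P)Z\|_*$ are $O(\sqrt\zeta)$. The matrix $(I-P)Z_0$ has rank at most $h$ and Frobenius norm at most $\|\Delta\|_F+O(\sqrt\zeta)$. Therefore
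$$0.98r^2\le-\langle G,(I-P)Z_0\rangle+O(\sqrt\zeta)\le1.04\sqrt h\,\|G\|\,r/\mu+O(\sqrt\zeta).$$
For small $\zeta$, we obtain $\|G\|\ge\mu r/(2\sqrt h)$, which supplies $g$. Combining the two bounds gives $\|G\|_{(H)}\le4\sqrt{hH}\,\|G\|=H\|G\|/25$. ∎

### Proof of Lemma 3

Take $g$ from Lemma 2. Put $t_0=\min\{1,g/(2C_1^2b^2)\}$ and $\omega=t_0g/(4C_1^2)$.

*Case 1: $\sigma_p(W)\le\omega$.* Since $\sigma_p(W)\ge\sigma_p(U)\sigma_p(V)$, we may assume by symmetry that $\|Vq\|^2\le\omega$ for a unit vector $q$. Choose unit vectors with $a_1^\top Ga_2=-\|G\|$. For $\dot U=a_1q^\top$ and $\dot V=t_0a_2q^\top$, the left side of (3) is at most
$$2C_1^2(\omega+t_0^2b^2)-2t_0g\le-t_0g/2 .$$
This direction has squared norm at most $2$, which proves the claim.

*Case 2: $\sigma_p(W)>\omega$.* The constants in $O(\cdot)$ may now depend on $b$. The matrix $Z$ has rank $p-j\ge\operatorname{rank}Z_0\ge1$. Let $\varsigma$ be its least nonzero singular value, with singular vectors $v_1,v_2$. In the factorization
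$$W=\begin{pmatrix}I&0\\DM^{-1}&I\end{pmatrix}\begin{pmatrix}M&0\\0&F-DM^{-1}B\end{pmatrix}\begin{pmatrix}I&M^{-1}B\\0&I\end{pmatrix},\tag{14}$$
the outer factors have norm at most $2$. Hence $\varsigma\ge\omega/4$.

Let $G_0$ be the projection of $G$ onto those matrices in $T^\perp$ whose row and column spaces are orthogonal to those of $Z$. By (12), $\langle G_0,\Delta\rangle=\langle G,\Delta\rangle+O(\zeta)$.

Put $\kappa=1.5\mu^2$. We claim that $\|G_0\|>\kappa\varsigma$. Otherwise $Z$ is a best approximation of rank $p-j$ to $Z-G_0/\kappa$. Comparing it with $Z_0$ gives
$$2\langle G_0,\Delta\rangle\le\kappa\|\Delta\|_F^2\le1.63\,r^2,$$
which contradicts (13) for small $\zeta$.

Choose top singular vectors $a_1,a_2$ of $G_0$, with signs such that $a_1^\top Ga_2=-\|G_0\|$. Define
$$Z(t)=Z-\varsigma v_1v_2^\top+\varsigma(v_1+ta_1)(v_2+ta_2)^\top,\qquad X=Z'(0),\qquad \chi=-\mathcal J^+\mathcal AX,$$
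where $\mathcal J^+$ is the pseudoinverse. Then $\|X\|_F^2=2\varsigma^2$ and $\|\chi\|_F\le C\lambda\varsigma$. Let $W(t)$ be the rank-$p$ curve with coordinates $(\xi+t\chi,Z(t))$. It satisfies $\mathcal AW'(0)=\Pi'\mathcal AX$. By (8), (9), (11) and $r\le C\rho_k$,
$$\begin{aligned}(\ell\circ W)''(0)&=\|\Pi'\mathcal AX\|^2-2\varsigma\|G_0\|+\langle G,Q''(\xi)[\chi,\chi]\rangle\\&\le(2.09\mu^2-3\mu^2+C\varepsilon\lambda^2)\varsigma^2\le-\mu^2\varsigma^2/2 .\end{aligned}$$

Since $\sigma_p(U),\sigma_p(V)\ge\omega/b$, we can write $W'(0)=\dot UV^\top+U\dot V^\top$ with $(\dot U,\dot V)$ of norm $O(1)$. The curves $W(t)$ and $(U+t\dot U)(V+t\dot V)^\top$ lie in the rank-$p$ manifold and have the same velocity. Their accelerations therefore differ by a tangent vector, whose norm is $O(1)$. The tangent part of $G$ has norm at most $\zeta/\omega$. So the left side of (3) is at most $-\mu^2\omega^2/32+O(\zeta)$. Take $\zeta$ small and normalize. ∎

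### Proof of Theorem 2

We show by induction that $r(W(k))\le C_0\tau_k$ and $\|W(k)-W^*\|_F\le\rho_{k+1}/2$. For $k=0$, this follows from (7) and $\|W^*\|_F\le\tau_0$.

On $[k-1,k]$, the residual is at most $C_0\tau_{k-1}$. By Lemma 1(i), the distance to $W^*$ never lies in $(\rho_k/2,\rho_k]$. By continuity, the path stays in $\mathcal S_k$. The endpoint $W(k)$ is $0$-stationary, and the left side of (3) is the Hessian form at $(U,V)$. Lemma 3 with $p=k$ therefore forces $r(W(k))<C_0\tau_k$, and Lemma 1(ii) completes the induction.

If $W^*$ has rank $R$ and $z=0$, let $\delta\downarrow0$. ∎

### Estimates for the iteration

From here to the end of the proof of Theorem 1, constants may depend on $(R,L,\bar\sigma,\delta,b)$ and on those of $\eta,K_1,K_2,K_3$ already chosen. They never depend on $n,d,m,u$ or $K$. We write $o(1)$ for a quantity that tends to zero uniformly as $K\to\infty$. Thus $(n+d)^Cu^C\nu^c=o(1)$.

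Call a step *tame* if $\|\Xi_t\|_F\le\nu^{-1/4}$. By Markov's inequality, a step fails to be tame with probability at most $2L(n+d)^2\nu^{1/2}$.

**Smoothness.** On the convex set $\|Y\|_F\le b+1$, the first three derivatives of $\theta\mapsto W(\theta)$ are bounded in nuclear norm. Indeed, in each term we can bound the two outer factors in Frobenius norm and the others in spectral norm. By (4) and (7), the first three derivatives of $\phi$ are bounded, and $G$ is bounded and Lipschitz in spectral norm. For small $\eta$, a tame step from within $u^{-2}$ of a regular point therefore satisfies
$$\phi(\theta_{t+1})\le\phi(\theta_t)-\tfrac\eta2\|\nabla\phi(\theta_t)\|^2+C\nu^{3/4}.\tag{15}$$

**Multiplicative form.** Write $W_{l':l}=W_{l'}\cdots W_l$, with empty products equal to $I$, and put $P=W_{L-1:2}$. If $N$ is a product of consecutive inner layers, telescoping shows that $N-I$ and $N^\top-I$ each have the form $XY$ with $\|X\|\le C$. The gradients are
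$$\nabla_L\phi=GW_1^\top+GW_1^\top(P^\top-I),\qquad (\nabla_1\phi)^\top=G^\top W_L+G^\top W_L(P-I),$$
and, for $1<l<L$,
$$\nabla_l\phi=W_{L-1:l+1}^\top W_L^\top G\,\big[W_1^\top+W_1^\top(W_{l-1:2}^\top-I)\big],$$
$$(\nabla_l\phi)^\top=W_{l-1:2}W_1G^\top\big[W_L+W_L(W_{L-1:l+1}-I)\big].$$
Within $u^{-2}$ of a regular point, $P^{-1}$ is bounded. Hence
$$\|GW_1^\top\|_F+\|G^\top W_L\|_F\le C\|\nabla\phi\|.\tag{16}$$
Let $S(G)=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}\oplus0$, and pad $\Xi_t$ with zero rows. The formulas above give
$$Y_{t+1}=\big(I-\eta S(G_t)+\eta\,\mathcal E(\theta_t)+\nu\Xi_t\big)Y_t,\qquad \|\mathcal E(\theta)\|\le C\|\nabla\phi(\theta)\|,\tag{17}$$
where $\mathcal E$ is Lipschitz in spectral norm. For small $\eta$ and a tame step, the matrix in parentheses is within $1/2$ of $I$. So the rank of $Y$ is preserved, and each singular value changes by a factor of at most $2$.

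**Truncation.** Let the columns of $E$ be leading right singular vectors of $Y$. Put $U=W_LE$ and $V^\top=E^\top PW_1$. Then
$$\|W-UV^\top\|_*\le C\|Y(I-EE^\top)\|_F .\tag{18}$$

**Growth of a vector.** Let $\mathsf H$ be symmetric with $\eta\|\mathsf H\|\le1/2$. Suppose that $x_{t+1}=(I+\eta\mathsf H+O(u^{-2}))x_t$ for $O(u)$ steps. Suppose also that the Rayleigh quotient of $\mathsf H$ at $x_0$ is at least $\gamma$, where $\gamma$ is bounded below by a positive constant. Then, throughout these steps,
$$\langle x_t,\mathsf Hx_t\rangle\ge0.9\gamma\|x_t\|^2,\qquad \|x_t\|\ge e^{\eta\gamma t/2}\|x_0\|.\tag{19}$$
Indeed, multiplication by $I+\eta\mathsf H$ reweights the spectral measure by an increasing function, so it does not decrease the quotient. The errors change the quotient by $O(1/u)$ in total. Each step therefore multiplies the norm by at least $1+0.8\eta\gamma\ge e^{\eta\gamma/2}$.

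**Common setup for Lemmas 4 and 5.** Index the starting point by $0$. If $\|\nabla\phi(\theta_0)\|>2u^{-2}/\eta$, a tame first step exits. We may therefore assume that $\nabla\phi=O(u^{-2})$ throughout the ball.

Regularity gives $p<k+H$. Truncate to the first $p$ singular vectors. The right side of (18) is at most $C(\sqrt{R+H}/u+\sqrt d\,\nu)=o(1)$. By regularity and (16), the matrix $UV^\top$ lies in $\mathcal S_k$, is $o(1)$-stationary, and has residual at least $C_0\tau_k$. Lemma 2 then gives, for the gradient $G$ at $W(\theta_0)$,
$$\|G\|\ge g/2,\qquad \|S(G)\|_{(H)}\le2\|G\|_{(H)}\le H\|G\|/10 .\tag{20}$$

Both proofs use the following coupling. Choose a matrix $\Xi^\circ$ of unit Frobenius norm. Condition on all the noise except the standard Gaussian coordinate of $\Xi_0$ along $\Xi^\circ$. Call a value of this coordinate *bad* if all steps under consideration are tame and the conclusion of the lemma fails. We show that two bad values cannot differ by $\nu$ or more. Bad values then have probability at most $\nu$. Adding the probability of an untame step gives at most $\nu^{1/3}$.

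### Proof of Lemma 4

Put $p'=p$ if $p\ge k$, and $p'=p+1$ otherwise. Then $\sigma_{p'}(Y_0)\ge\nu^{K_2}$. Let $E$ contain the first $p'$ right singular vectors of $Y_0$. We first find a direction of negative curvature that changes only the outer layers, and for which the stack of $\dot W_L$ and $\dot W_1^\top$ has the form $XE^\top$. In such a direction, the Hessian form of $\phi$ is
$$\|\mathcal A(\dot W_LPW_1+W_LP\dot W_1)\|^2+2\langle G,\dot W_LP\dot W_1\rangle .\tag{21}$$

Suppose that $p<k$, and let $q$ be the last column of $E$. Since $\|Y_0q\|<1/u$, the vectors $W_Lq$, $W_1^\top q$, $Pq-q$ and $P^\top q-q$ are all $O(1/u)$. Take $\dot W_L=a_1q^\top$ and $\dot W_1=qa_2^\top$, for unit vectors with $a_1^\top Ga_2=-\|G\|$. Then (21) equals $-2\|G\|+o(1)$.

Suppose that $p\ge k$. Apply Lemma 3 to the truncation, and take
$$\dot W_L=\dot UE^\top,\qquad \dot W_1=EE^\top P^{-1}E\dot V^\top .$$
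Since $(I-EE^\top)(P-I)=O(1/u)$, we have $(I-EE^\top)P^{-1}E=O(1/u)$. Thus $P\dot W_1=E\dot V^\top+o(1)$ in Frobenius norm, and (21) is at most $-\gamma+o(1)$.

In both cases the direction has bounded norm. So the Rayleigh quotient of $-\nabla^2\phi(\theta_0)$ in that direction is at least a constant $\gamma'>0$.

Take $\Xi^\circ$ proportional to $X(Y_0E)^+$. Then $\Xi^\circ Y_0$ is a multiple of $XE^\top$ with Frobenius norm at least $\nu^{K_2}$. Suppose that two bad values differ by at least $\nu$. After one step, their trajectories differ along the chosen direction by at least $\nu^{K_2+2}$. Both remain in the ball, so each later step multiplies their difference by $I-\eta\nabla^2\phi(\theta_0)+O(u^{-2})$. By (19), the difference exceeds $2u^{-2}$ within $K_3u$ steps if $K_3$ is large. This is a contradiction. ∎

### Proof of Lemma 5

Along a tame trajectory in the ball, the matrix in (17) is $I-\eta S(G)+O(u^{-2})$.

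*The later block.* The Gel'fand–Naimark inequality [25, Thm. III.4.5] states that, for any set $\mathcal I$ of $H$ indices,
$$\prod_{i\in\mathcal I}\sigma_i(XY)\le\prod_{i\le H}\sigma_i(X)\prod_{i\in\mathcal I}\sigma_i(Y).$$
By (20), each step multiplies the product in the lemma by at most
$$\exp\big(\eta H\|G\|/10+O(u^{-2})\big)\le\exp(\eta H\|G\|/8).$$
This proves the second assertion.

*The next direction.* Let $w=\sigma_{p+1}(Y_0)$, with left and right singular vectors $f$ and $q$. Let $E$ contain the first $p$ right singular vectors. Let $v$ be a unit eigenvector of $-S(G)$ with eigenvalue $\|G\|$. It is supported on the first $n$ coordinates, so we can take $\Xi^\circ=vf^\top$.

Suppose that two bad values differ by $a\ge\nu$. Tameness gives $a\le2\nu^{-1/4}$. Mark the second trajectory by primes. Then $Y_1-Y_1'=\nu aw\,vq^\top$, and the trajectories stay within $e^{Ct_*}w$ of each other up to time $t_*$.

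Let $\Phi$ and $\Phi'$ be the products of the matrices in (17) that carry time $1$ to time $t_*$. Then $\|\Phi-\Phi'\|\le e^{Ct_*}w$ and $\|Y_1'q\|\le2w$. Writing $Y,Y'$ for the values at time $t_*$, we obtain
$$(Y-Y')q=\nu aw\,\Phi v+O(e^{Ct_*}w^2).\tag{22}$$
We choose $K_2$, after $K_1$, so that all quantities $e^{Ct_*}w$ in this proof are at most $\nu^3$.

Let $\mathcal F$ be the column space of $YE$, which is $\{0\}$ if $p=0$. Since the trajectory stays in the ball, the singular values of $YE$ are at least $1/(2u)$. By (16), $S(G)Y=O(u^{-2})$. So $S(G)$ has norm $O(1/u)$ on $\mathcal F$. On the other hand, (19) gives $\|S(G)\Phi v\|\ge0.9\|G\|\|\Phi v\|$. Hence
$$\operatorname{dist}(\Phi v,\mathcal F)\ge\tfrac12\|\Phi v\|\ge\tfrac12e^{\eta\|G\|(t_*-1)/2}.\tag{23}$$

Put $\varsigma=\sigma_{p+1}(Y)$ and $\varsigma'=\sigma_{p+1}(Y')$. Some unit vector $Ex+x_0q$ is mapped by $Y$ to a vector of norm at most $\varsigma$. Both $\varsigma$ and $\|Yq\|$ are at most $2^{t_*}w$. Thus $\|x\|\le e^{Ct_*}w$ and $|x_0|\ge1/2$, which gives $\operatorname{dist}(Yq,\mathcal F)\le2\varsigma$. The same argument for $Y'$, together with $\|Y'E-YE\|\le e^{Ct_*}w$, gives
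$$\operatorname{dist}(Y'q,\mathcal F)\le2\varsigma'+e^{Ct_*}w^2 .$$
Combining these bounds with (22) and (23) yields
$$\max(\varsigma,\varsigma')\ge\tfrac1{16}\,\nu^2w\,e^{\eta\|G\|(t_*-1)/2}\ge w\,e^{\pi/4},$$
provided that $K_1$ is a large multiple of $1/(\eta g)$. So one of the two values is not bad, a contradiction. ∎

### Proof of Theorem 1

Consider the iteration without its stopping rule, up to time $u^8$. We divide it into windows and give each window a *level*.

Start from level $1$. At the beginning of each window, raise the level to the least $k$, no smaller than the previous level, for which $r(W)>2C_0\tau_k$. If there is no such $k\le R$, the construction ends; Algorithm 1 has then stopped. Otherwise, we will show that the current point is $k$-regular, and we apply Lemma 4 or Lemma 5. The window ends at the first exit, or after $t_*$ steps if Lemma 5 applies and no exit occurs. A window of the latter kind is called *quiet*. It has *index* $p+1$ and *weight* $\pi$. By (20), its weight is comparable to its length.

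With probability at least $1-\nu^{1/4}$, all steps are tame, every application of Lemmas 4 and 5 succeeds, and
$$\|Y_0\|_F\le\beta/\nu,\qquad \sigma_R(Y_0)\ge\beta\nu .\tag{24}$$
The first bound in (24) follows from Markov's inequality. For the second, an $R\times R$ standard Gaussian matrix has least singular value below $\nu$ with probability $O(\nu)$. We work on this event and argue by induction over the windows. Since the rank of $Y$ is preserved, the positivity required in Lemma 5 always holds.

**Step 1: regularity persists while the effective rank is controlled.** Suppose that all windows so far began at regular points. Let the latest have level $k$, and suppose that $\sigma_{k+H}(Y)\le\nu$ at its end. Step 2 will verify this supposition.

A window moves $\theta$ by at most $u^{-2}$ plus one step. For small $\eta$, it therefore moves $W$ by at most $\delta$ in nuclear norm. By (18), the truncation $\widetilde W$ of the endpoint to $\min(d,k+H)$ directions lies in $\mathcal S_k$. By (15) and the definition of the level, $r(\widetilde W)\le2C_0\tau_{k-1}+o(1)$; for $k=1$, use (7).

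Let $k'$ be the new level, with $k'=R+1$ if the construction ends. Lemma 1(i), followed by repeated use of Lemma 1(ii) if $k'>k$, gives
$$\|W-W^*\|_F\le\rho_{k'}/2+o(1)\le\tfrac34\rho_{k'} .\tag{25}$$
The same argument applies at time $0$, with $k=1$ and $W=o(1)$.

It remains to bound the layers. Put $D_l=W_{l+1}^\top W_{l+1}-W_lW_l^\top$. In a gradient step, the terms of first order in $\eta$ cancel in $D_l$. So $D_l$ changes by at most $\eta^2\|\nabla\phi\|^2+C\nu^{3/4}$ per iteration. By (15), its total change is at most $2\eta\phi(\theta_0)+o(1)$.

For small $\eta$, each $D_l$ is therefore within $1/(4L)$ of its value at $\beta=0$. For $L\ge3$, these values are $D_1=I$, $D_{L-1}=-I$, and zero otherwise. For $L=2$, the value is zero. Induction on $l$ gives $W_l^\top W_l\succeq\frac34I$ for the inner layers.

Let $\alpha=\max_l\|W_l\|$. Since $\|D_l\|\le2$, we have $\|W_L\|^2\ge\alpha^2-2L$. In $WW^\top$, replace each $W_lW_l^\top$ by $W_{l+1}^\top W_{l+1}$, working outward from $l=1$. After $L(L-1)/2$ replacements, we obtain $(W_LW_L^\top)^L$. Hence
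$$(\alpha^2-2L)_+^L\le\|W\|^2+L^2\alpha^{2L-2}.$$
Since $\|W\|\le\bar\sigma+\rho_1$, this bounds $\alpha$ in terms of $(R,L,\bar\sigma)$ alone. Finally,
$$\|Y\|_F\le2L(\alpha+1)\sqrt{R+H}+\sqrt d\,\nu .$$
This determines $b$ before $\eta$ is chosen, and it shows that the next window begins at a regular point.

**Step 2: the effective rank stays controlled.** All estimates in this step apply up to the end of the latest completed window.

Consider a window that ends by an exit. It has at most $K_3u$ steps, and the sum of $\eta\|\nabla\phi\|$ over these steps is at least $u^{-2}/2$. By the Cauchy–Schwarz inequality and (15), it lowers the loss by at least $cu^{-5}$. The total increase of the loss over all steps is $o(1)$. So there are $O(u^5)$ such windows, and together they contain $O(u^6)$ steps.

Put $x_i=\log(1/\sigma_i(Y))$, so that $x_1\le x_2\le\cdots$. Each finite $x_i$ changes by at most $\log2$ per step.

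Fix a level $k$, and let $t_0$ be its starting time. For $1\le i\le k$, let $t_i$ be the first beginning of a window at this level at which $x_i\le K_2u$. If there is none, let $t_i$ be the end of the level. Let $t_{k+1}$ also be the end of the level. We call $[t_{i-1},t_i)$ *epoch $i$*. There are at most $R(R+1)$ epochs over all levels.

Consider a nonempty epoch $i$. Its quiet windows have index at most $\min(i,k)$. At its start, $x_l\le K_2u$ for all $l<i$. Put $a=x_i(t_{i-1})$ if $i\le k$, and $a=0$ if $i=k+1$. Let $\Omega_l$ be the total weight of its quiet windows of index $l$.

The quantity $\max(x_l,u)$ behaves as follows.

- In a quiet window of index $l$, it decreases by at least a quarter of the weight, by Lemma 5. Here $x_l>u$ throughout, by the choice of $K_2$.
- In a quiet window of larger index, it is unchanged, because $\sigma_l(Y)\ge1/(2u)$ throughout.
- In any other window, it increases by at most $\log2$ per step.

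Therefore
$$\Omega_l/4\le\max(x_l(t_{i-1}),u)+Cu^6+C\sum_{l'<l}\Omega_{l'} .$$
Induction on $l$ gives
$$\Omega_l\le Cu^6\quad(l<i),\qquad \Omega_i\le4a+Cu^6 .\tag{26}$$
In particular, the epoch lasts at most $C(a+u^6)$ steps.

We now bound $x_{k+H}$ from below; there is nothing to prove if it is infinite. Let $x^0$ be its value at the start of the epoch. The bound on the duration gives
$$x_{k+H}\ge x^0-C(a+u^6).\tag{27}$$
For a second bound, consider the average of $x_{k+1},\dots,x_{k+H}$. It starts at no less than $a-C$. By Lemma 5, the quiet windows of index $i$ lower it by at most $\Omega_i/8$. All other windows of the epoch lower it by $O(u^6)$. Since $x_{k+H}$ is at least this average, (26) gives
$$x_{k+H}\ge a/2-Cu^6 .\tag{28}$$
A convex combination of (27) and (28) eliminates $a$. At the end of every window of the epoch, we get
$$x_{k+H}\ge c\,x^0-Cu^6 .$$

By (24), all $x_i$ start at $u^7-u$ or more. Raising the level can only increase $x_{k+H}$, and the number of epochs is bounded. Hence $x_{k+H}\ge cu^7-Cu^6\ge u$ at the end of every window. This is the supposition of Step 1, so the induction closes.

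**Step 3: running time and accuracy.** By (24), an epoch that starts at time $t$ has $a\le2u^7+t$. It therefore ends by time $C(u^7+t)$. Since the number of epochs is bounded, the construction ends within $Cu^7$ steps. This is less than $u^8$ and at most $Ku^7$ for large $K$.

If Algorithm 1 stops at the final point of the construction, (25) bounds its error by $\rho_{R+1}$. Otherwise, it stops within $u^{-2}$ of the beginning of a window of some level $k$. The truncation at that beginning lies in $\mathcal S_k$ and has residual at most $2C_0\tau_R+o(1)$. Repeated use of Lemma 1(ii) bounds the error of the output by $\rho_{R+1}/2+o(1)$. In both cases, the error is at most $\rho_{R+1}=8C_0C_2\lambda^{3/2}\tau_R$. ∎

### Proof of Theorem 3

In this proof, $T$ and $Q$ are defined with $j=k$.

(a) For $\xi\in T$ with $\|\xi\|_F=\sigma_k/10$, put $W(\xi)=W^*+\xi+Q(\xi)$. In (14), the middle factor has singular values between $0.9\sigma_i$ and $1.1\sigma_i$. The outer factors and their inverses have norm at most $10/9$. This gives the stated bounds on the singular values.

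The sphere of these $\xi$ has dimension $N_k-1\ge m$. By the Borsuk–Ulam theorem, $\mathcal AW(\xi)=\mathcal AW(-\xi)$ for some $\xi$. The projections of these two matrices onto $T$ differ by $2\xi$.

(b) We find a direction in $\ker\mathcal A$ that lowers the nuclear norm. Adding measurements only shrinks the kernel, so we may assume $m=\lfloor(3-\epsilon)N_k\rfloor$. Rescale $\mathcal A$ to have standard Gaussian entries. Write $W_k^*=U\Sigma V^\top$, and let
$$\mathcal D=\{UV^\top+X:\ X\in T^\perp,\ \|X\|\le1\},\qquad c=\epsilon/20 .$$
We claim that, with probability tending to one, $\mathcal D$ is at distance at least $c$ from the range of $\mathcal A^*$.

First,
$$\min_{\|v\|=1}\|P_{T^\perp}\mathcal A^*v\|\ge(1-o(1))\sqrt{2n}.\tag{29}$$
To see this, we use Gordon's inequality [26]. If a norm satisfies $|\cdot|\le a\|\cdot\|_F$ and the $\Gamma_i$ are independent standard Gaussian matrices, then
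$$\mathbb E\min_{\|v\|=1}\Big|\sum_{i\le m}v_i\Gamma_i\Big|\ge\mathbb E|\Gamma_1|-a\sqrt m .$$
The minimum is $a$-Lipschitz, so it concentrates. Take $|\cdot|=\|\cdot\|_{(q)}/q\le\|\cdot\|$, for which $a=q^{-1/2}$. For fixed $q$ and square matrices of size $n/2-k$, we have $\mathbb E|\Gamma_1|=(1+o(1))\sqrt{2n}$. Since $m=O(n)$, letting $q$ grow slowly proves (29).

Next, let $A_T$ be the $m\times N_k$ matrix of $\mathcal A|_T$. With probability tending to one, its least singular value is at least $\sqrt n/2$. The quantity $\|(A_T^\top)^+UV^\top\|^2$ has the law of $k/\chi^2_{m-N_k+1}$, so it equals $(1+o(1))/((2-\epsilon)n)$. If $\mathcal A^*v$ were within $c$ of $\mathcal D$, we would have
$$\|v\|\ge\frac{1-o(1)}{\sqrt{(2-\epsilon)n}}-\frac{2c}{\sqrt n},\qquad \|P_{T^\perp}\mathcal A^*v\|\le1+c .$$
By (29), these imply $1+\epsilon/4-3c-o(1)\le1+c$, which is false. This proves the claim.

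By convex separation, there is $X\in\ker\mathcal A$ with $\|X\|_F=1$ and
$$\langle UV^\top,X\rangle+\|P_{T^\perp}X\|_*\le-c .$$
Put $X_1=XV\Sigma^{-1/2}$ and $X_2=(I-VV^\top)X^\top U\Sigma^{-1/2}$. Then $\|X_1\|_F^2+\|X_2\|_F^2\le1/\sigma_k$, and
$$W_k^*+tP_TX=(U\Sigma^{1/2}+tX_1)(V\Sigma^{1/2}+tX_2)^\top-t^2X_1X_2^\top .$$
The inequality $\|AB^\top\|_*\le(\|A\|_F^2+\|B\|_F^2)/2$ now gives, for $t\ge0$,
$$\|W^*+tX\|_*\le\|W^*\|_*-ct+t^2/\sigma_k .$$

Take $t=c\sigma_k/2$. The matrix $W^*+tX$ fits the data exactly, so each estimator in the theorem satisfies $\|\widehat W\|_*\le\|W^*\|_*-c^2\sigma_k/4$. Testing $\widehat W$ against the first $i$ singular pairs of $W^*$ gives
$$\|\widehat W\|_*\ge\sum_{l\le i}\sigma_l-\sqrt i\,\|\widehat W-W^*\|_F .$$
The last two inequalities prove the result. ∎

## References

[1] J. Cao, C. Qian, Y. Huang, D. Chen, Y. Gao, J. Dong, D. Guo, and X. Qu, "A dynamics theory of implicit regularization in deep low-rank matrix factorization," arXiv preprint, Dec. 2022.

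[2] S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, and N. Srebro, "Implicit regularization in matrix factorization," in *Proc. NeurIPS*, 2017.

[3] S. Arora, N. Cohen, W. Hu, and Y. Luo, "Implicit regularization in deep matrix factorization," in *Proc. NeurIPS*, 2019.

[4] H.-H. Chou, J. Maly, and H. Rauhut, "Compressive sensing – introduction and relations to deep learning," arXiv:2608.24211, 2026.

[5] N. Razin and N. Cohen, "Implicit regularization in deep learning may not be explainable by norms," in *Proc. NeurIPS*, 2020.

[6] Z. Li, Y. Luo, and K. Lyu, "Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning," in *Proc. ICLR*, 2021.

[7] A. Jacot, F. Ged, B. Şimşek, C. Hongler, and F. Gabriel, "Saddle-to-saddle dynamics in deep linear networks: Small initialization training, symmetry, and sparsity," arXiv:2106.15933, 2021.

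[8] D. L. Donoho, M. Gavish, and A. Montanari, "The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising," *PNAS*, vol. 110, 2013.

[9] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Information and Inference*, vol. 3, 2014.

[10] Y. Li, T. Ma, and H. Zhang, "Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations," in *Proc. COLT*, 2018.

[11] D. Stöger and M. Soltanolkotabi, "Small random initialization is akin to spectral learning," in *Proc. NeurIPS*, 2021.

[12] M. Soltanolkotabi, D. Stöger, and C. Xie, "Implicit balancing and regularization: Generalization and convergence guarantees for overparameterized asymmetric matrix sensing," in *Proc. COLT*, 2023.

[13] J. Jin, Z. Li, K. Lyu, S. S. Du, and J. D. Lee, "Understanding incremental learning of gradient descent: A fine-grained analysis of matrix sensing," in *Proc. ICML*, 2023.

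[14] D. Stöger and Y. Zhu, "Non-convex matrix sensing: Breaking the quadratic rank barrier in the sample complexity," in *Proc. COLT*, 2025.

[15] R. Ge, C. Jin, and Y. Zheng, "No spurious local minima in nonconvex low rank problems: A unified geometric analysis," in *Proc. ICML*, 2017.

[16] E. Romanov and M. Gavish, "Near-optimal matrix recovery from random linear measurements," *PNAS*, vol. 115, 2018.

[17] S. Martin, G. Biroli, and F. Bach, "High-dimensional analysis of gradient flow for extensive-width quadratic neural networks," arXiv:2601.10483, 2026.

[18] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[19] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, "How to escape saddle points efficiently," in *Proc. ICML*, 2017.

[20] J. Ma, G. Liang, and S. Fattahi, "Understanding the implicit regularization of gradient descent in over-parameterized models," arXiv:2505.17304, 2025.

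[21] W. Ha, H. Liu, and R. F. Barber, "An equivalence between critical points for rank constraints versus low-rank factorizations," *SIAM J. Optim.*, vol. 30, 2020.

[22] S. Arora, N. Cohen, N. Golowich, and W. Hu, "A convergence analysis of gradient descent for deep linear neural networks," in *Proc. ICLR*, 2019.

[23] E. J. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[24] M. Rudelson and R. Vershynin, "Smallest singular value of a random rectangular matrix," *Comm. Pure Appl. Math.*, vol. 62, 2009.

[25] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[26] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.
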